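\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Sd}{\mathcal{S}_d}

\title{A short derivation of the bias and variance of the local linear smoother with Dirichlet kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof, in corrected form, of the bias and variance expansions stated by Genest and Ouimet [arXiv:2408.07209] for local linear regression on the simplex. The bias is read off from one orthogonal polynomial and the variance from one application of dominated convergence. Neither block inversion nor Stirling's formula is needed. The original leading terms are confirmed at interior points. The original boundary constants, bias remainder, and bandwidth condition have to be amended, and each amendment is justified by a counterexample. The mean integrated squared error follows at once.
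\end{abstract}

\section{Introduction}\label{sec:1}

Dirichlet kernels entered the analysis of compositional data with \citet{AL85}. They put no mass outside the simplex, which makes them natural weights when a response is regressed on a vector of proportions. \citet{BNE24} used them in a local constant fit, and \citet{GO24} in a local linear (LL) fit which extends the beta kernel smoother of \citet{Chen02}.

The main result of \citet{GO24}, their Proposition~1, describes the bias and variance of the LL estimator inside the simplex and near its boundary. Their Proposition~2 deduces the mean integrated squared error (MISE). Their proof, apparently the only one available, expands ten blocks of weighted sums and inverts a partitioned matrix. It also calls on four regimes for the second moments of the kernel, on sixth moment bounds, and on the asymptotics of the squared kernel obtained by \citet{OT22}.

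The proof offered here rests on two observations. First, the estimator reproduces affine functions. The quadratic term of a Taylor expansion may therefore be replaced by a polynomial orthogonal to all of them, and the leading bias is minus the value of this polynomial at the estimation point. Second, the normalizing constant of the kernel cancels from the estimator. What remains has, after rescaling, an elementary limit and an exponential envelope. Beyond textbook facts, only Rosenthal's inequality is quoted.

The original propositions cannot be proved exactly as printed, because parts of them are false. Section~\ref{sec:2} fixes the notation, and Section~\ref{sec:3} states the corrected results and lists the differences. The proofs are in Section~\ref{sec:4}. One lemma, placed in the Appendix, justifies taking expectations over the design, a step that the original argument leaves unproved. Section~\ref{sec:5}, on which the proofs do not depend, shows that the corrections are needed.

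Several ingredients have a history. Rescaled moment matrices and equivalent kernels are standard in LL smoothing \citep{RW94,FG96}. The orthogonal polynomials are the classical monic ones on the simplex, which go back to Appell; see \citet{DX14}. A refined normal approximation to the Dirichlet density is given by \citet{O22}. For $d=1$, the boundary constants found below are, as far as the author recalls, those obtained for the gamma kernel by \citet{GH08}; this was not checked against their text, and no priority is claimed in that case. \citet{SG96} showed that sparse designs can make the unconditional variance of an LL estimator infinite, and Section~\ref{sec:5} uses the same mechanism. Finally, the lemma follows the familiar route from small-ball estimates to inverse moments; compare Lemma~2.3.1 of \citet{N06} and, for least squares, \citet{M22}.

\section{The local linear smoother with Dirichlet kernel}\label{sec:2}

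Let $\Sd=\{\bb{x}\in[0,1]^d:\|\bb{x}\|_1\le1\}$ and $[d]=\{1,\dots,d\}$. Every $\bb{x}\in\Sd$ is given the extra coordinate $x_0=1-\|\bb{x}\|_1$. One observes $Y_i=m(\bb{X}_i)+\varepsilon_i$ for $1\le i\le n$, where $\bb{X}_1,\dots,\bb{X}_n$ are independent with density $f$ on $\Sd$. Given the design, the errors are centered and uncorrelated, with variances $\sigma^2(\bb{X}_i)$.

For $\bb{s}\in\mathrm{Int}(\Sd)$ and $b>0$, let $\kappa_{\bb{s},b}(\bb{x})\propto\prod_{k=0}^d x_k^{s_k/b}$ be the Dirichlet density with parameters $\alpha_k=s_k/b+1$. The estimator $\hat m(\bb{s})$ is the value at $\bb{s}$ of the affine function $L$ which minimizes
\[
\sum_{i=1}^n\{Y_i-L(\bb{X}_i)\}^2\kappa_{\bb{s},b}(\bb{X}_i).
\]
This function is almost surely unique when $n>d$. The assumptions of \citet{GO24} amount to the following.
\begin{itemize}
\item[(A1)] The function $m$ belongs to $C^2(\Sd)$, and $f$ and $\sigma^2$ are Lipschitz.
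\item[(A2)] The density $f$ is bounded away from zero, and $\sigma^2$ is bounded.
\item[(A3)] The bandwidth $b=b(n)$ satisfies $b\to0$ and $nb^{d/2}\to\infty$.
\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\omega$ is the modulus of continuity of the Hessian of $m$. Thus $\omega(t)\to0$ as $t\to0$, and $\omega(at)\le(1+a)\omega(t)$ for $a>0$ because $\Sd$ is convex. The positive constants $c$, $C$, and those implied by $\OO$, depend only on $d,m,f,\sigma^2$, and on the numbers $\lambda_k$ below when these are in play.

\section{Results}\label{sec:3}

Given $\JJ\subseteq[d]$, call $\bb{s}=\bb{s}(b)\in\mathrm{Int}(\Sd)$ a \emph{$\JJ$-sequence} if $s_k/b\to\lambda_k\in(0,\infty)$ for $k\in\JJ$, while every other coordinate, $s_0$ included, has a positive limit. \citet{GO24} ask that these other coordinates be fixed. Taken literally, this is possible only if $\JJ=\emptyset$, hence the wider definition. Set
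\[
\nu=\frac{d+|\JJ|}{2},\qquad \gamma=1+\ind_{\{\JJ=[d]\}},\qquad
\psi_{\JJ}(\bb{s})=\Big\{(4\pi)^{d-|\JJ|}\,s_0\prod_{k\in[d]\setminus\JJ}s_k\Big\}^{-1/2},
\]
\[
h_{\JJ}(\bb{s})=
\begin{cases}
\frac12\sum_{k,\ell\in[d]\setminus\JJ}(s_k\ind_{\{k=\ell\}}-s_ks_\ell)\,\partial_k\partial_\ell m(\bb{s})&\text{if }\JJ\ne[d],\\[2mm]
\frac12\sum_{k,\ell\in[d]}\{(s_k/b-1)\ind_{\{k=\ell\}}-1\}\,\partial_k\partial_\ell m(\bb{s})&\text{if }\JJ=[d],
\end{cases}
\]
and
\[
\Theta_{\JJ}=\Big(1+\sum_{k\in\JJ}\frac1{2\lambda_k+2}\Big)^2+\sum_{k\in\JJ}\frac{2\lambda_k+1}{(2\lambda_k+2)^2}.
\]

\begin{proposition}\label{prop:1}
Assume (A1)--(A2), and let $b\to0$, $nb^{\nu}\to\infty$ and $nb\to\infty$. Along any $\JJ$-sequence,
\begin{align}
\Bias\{\hat m(\bb{s})\}&=b^{\gamma}h_{\JJ}(\bb{s})+\OO\{b^{3\gamma/2}+b^{\gamma}\omega(b^{\gamma/2})\}+\oo(n^{-1}b^{-\nu}),\label{eq:bias}\\
\Var\{\hat m(\bb{s})\}&=n^{-1}b^{-\nu}\Big\{\Theta_{\JJ}\,\frac{\psi_{\JJ}(\bb{s})\sigma^2(\bb{s})}{f(\bb{s})}\prod_{k\in\JJ}\frac{\Gamma(2\lambda_k+1)}{2^{2\lambda_k+1}\Gamma^2(\lambda_k+1)}+\oo(1)\Big\}.\label{eq:var}
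\end{align}
The same expansions hold for the bias and variance given the design, with $\OO_{\PP}$ and $\oo_{\PP}$ in place of $\OO$ and $\oo$, and the condition $nb\to\infty$ is then unnecessary.
\end{proposition}

\begin{proposition}\label{prop:2}
Assume (A1)--(A2), and let $b\to0$ and $nb^d\to\infty$. Then
\[
\int_{\Sd}\EE\{|\hat m(\bb{s})-m(\bb{s})|^2\}\,\rd\bb{s}
=\frac1{nb^{d/2}}\int_{\Sd}\frac{\psi_\emptyset\,\sigma^2}{f}\,\rd\bb{s}+b^2\int_{\Sd}h_\emptyset^2\,\rd\bb{s}+\oo\Big(\frac1{nb^{d/2}}\Big)+\oo(b^2).
\]
If the integrals are restricted to a compact subset of $\mathrm{Int}(\Sd)$, then (A3) and $nb\to\infty$ may replace $nb^d\to\infty$.
\end{proposition}

\begin{remark}\label{rem:1}
The statements of \citet{GO24} differ from these in three respects.
\begin{itemize}
\item[(i)] \emph{Boundary constants.} Their variance lacks the factor $\Theta_{\JJ}$, and their $h_{[d]}$ has coefficients $(\lambda_k+1)\ind_{\{k=\ell\}}+1$. As $\Theta_\emptyset=1$, interior points are unaffected.
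\item[(ii)] \emph{Bias remainder.} They omit the term $b^\gamma\omega(b^{\gamma/2})$. It is always $\oo(b^\gamma)$, and it is absorbed in $\OO(b^{3\gamma/2})$ when the Hessian is Lipschitz.
\item[(iii)] \emph{Bandwidth.} They assume only (A3). For $\JJ=\emptyset$, this is exactly the hypothesis of Proposition~\ref{prop:1} if $d\ge2$, and that of its conditional version for every $d$.
\end{itemize}
Their last bias remainder is $\OO[n^{-1}\EE\{\kappa_{\bb{s},b}(\bb{X}_1)^2\}]$. This expectation has exact order $b^{-\nu}$ by \eqref{eq:upper} and \eqref{eq:lower} below, so the last term in \eqref{eq:bias} is slightly sharper.
\end{remark}

\section{Mathematical arguments}\label{sec:4}

A permutation of $x_0,\dots,x_d$ is a volume-preserving affine map of $\Sd$. It leaves the estimator unchanged, and also $h_\emptyset$, because $\mathrm{diag}(\bb{s})-\bb{s}\bb{s}^\top$ is the covariance matrix of a random vertex with mean $\bb{s}$. Moreover, $\psi_{\JJ}$ is symmetric in the coordinates outside $\JJ$, and $h_{\JJ}=h_\emptyset+\OO(b)$ along a $\JJ$-sequence if $\JJ\neq[d]$. One may therefore assume from now on that $s_0\ge1/(d+2)$. All estimates up to \eqref{eq:uniform} are uniform in such $\bb{s}$.

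\subsection{Proof of Proposition~\ref{prop:1}}\label{sec:4.1}

\paragraph{Rescaling.}
For $k\in[d]$, put $\tau_k(t)=\{bt(s_k+bt)\}^{1/2}$ and $\tau_k=\tau_k(1)$. Define
\[
u_k=\frac{x_k-s_k}{\tau_k},\qquad \bb{z}=(1,u_1,\dots,u_d)^\top,\qquad \rho=\max_k\tau_k,\qquad N=n\prod_{k=1}^d\tau_k,
\]
and view functions of $\bb{x}$ as functions of $\bb{u}$ when convenient. Along a $\JJ$-sequence,
\begin{equation}\label{eq:N}
\rho=\OO(b^{\gamma/2}),\qquad N\sim nb^\nu\prod_{k\in\JJ}(\lambda_k+1)^{1/2}\prod_{k\in[d]\setminus\JJ}s_k^{1/2}\to\infty.
\end{equation}
The estimator is not altered if $\kappa_{\bb{s},b}$ is replaced by $K=\kappa_{\bb{s},b}/\kappa_{\bb{s},b}(\bb{s})$, extended by zero outside $\Sd$. As $\sum_{k=0}^d(x_k-s_k)=0$,
\begin{equation}\label{eq:K}
K(\bb{x})=\exp\Big(-\frac1b\sum_{k=0}^dD_k\Big),\qquad
\frac{(x_k-s_k)^2}{2\max(s_k,x_k)}\le D_k:=\int_{s_k}^{x_k}\frac{y-s_k}{y}\,\rd y\le\frac{(x_k-s_k)^2}{x_k}.
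\end{equation}
For $k\in[d]$, one has $\max(s_k,x_k)\le(s_k+b)(1+|u_k|)$, so $D_k/b\ge(|u_k|-1)/2$ and
\begin{equation}\label{eq:upper}
K\le e^{(d-\|\bb{u}\|_1)/2}.
\end{equation}
If $c_0$ is a small constant and $1\le t\le c_0/b$, then on the box $Q_t=\prod_{k}[s_k+\tau_k(t),s_k+2\tau_k(t)]$ one has $x_k\ge s_k+bt$ for $k\in[d]$ and $|x_0-s_0|\le2d(2bt)^{1/2}\le s_0/2$. Hence
\begin{equation}\label{eq:lower}
Q_t\subseteq\Sd\quad\text{and}\quad K\ge e^{-Ct}\text{ on }Q_t.
\end{equation}

Write $S(g)=N^{-1}\sum_{i}K(\bb{X}_i)g(\bb{X}_i)$, $M=S(\bb{z}\bb{z}^\top)$ and $\bb{e}_1=\bb{z}(\bb{s})=(1,0,\dots,0)^\top$. The normal equations give
\begin{equation}\label{eq:w}
\hat m(\bb{s})=\sum_{i=1}^nw_iY_i,\qquad w_i=N^{-1}K(\bb{X}_i)\,\bb{e}_1^\top M^{-1}\bb{z}(\bb{X}_i),\qquad \sum_{i=1}^nw_i\bb{z}(\bb{X}_i)=\bb{e}_1.
\end{equation}
The inequality of \citet{R70} states that $\EE|\sum\zeta_i|^p\le C_p\{(\sum\EE\zeta_i^2)^{p/2}+\sum\EE|\zeta_i|^p\}$ for independent centered variables and $p\ge2$. If $|g|\le\|\bb{z}\|^4$, then by \eqref{eq:upper} the $p$th absolute moments of the terms of $S(g)$ add up to at most $C_pN^{1-p}$. Thus, for $N\ge1$ and each fixed $p\ge2$,
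\begin{equation}\label{eq:S}
\EE S(g)=\int Kgf\,\rd\bb{u}=\OO(1),\qquad\|S(g)-\EE S(g)\|_{L^p}=\OO(N^{-1/2}).
\end{equation}
By \eqref{eq:lower} with $t=1$, the matrix $\bar M=\EE M$ dominates the positive definite matrix $c\int_{[1,2]^d}\bb{z}\bb{z}^\top\rd\bb{u}$. So $\bar M^{-1}=\OO(1)$ and $M^{-1}=\OO_{\PP}(1)$. When $nb\to\infty$, Lemma~\ref{lem:1} shows that $M^{-1}$ is also bounded in $L^4$.

\paragraph{Bias.}
Let $a=\sum_{j=0}^d\alpha_j=1/b+d+1$. For $k,\ell\in[d]$, with $\delta=\ind_{\{k=\ell\}}$, define
\[
r_{k\ell}(\bb{x})=x_kx_\ell-\frac{(\alpha_\ell+\delta)x_k+(\alpha_k+\delta)x_\ell}{a+2}+\frac{\alpha_k(\alpha_\ell+\delta)}{(a+1)(a+2)}.
\]
For $0\le j\le d$, the formula for Dirichlet moments shows that $\int r_{k\ell}\,x_j\,\kappa_{\bb{s},b}\,\rd\bb{x}$ equals
\[
\frac{\alpha_k(\alpha_\ell+\delta)}{a(a+1)(a+2)}\big\{(\alpha_j+\ind_{\{j=k\}}+\ind_{\{j=\ell\}})-(\alpha_j+\ind_{\{j=k\}})-(\alpha_j+\ind_{\{j=\ell\}})+\alpha_j\big\}=0.
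\]
Since $x_0,\dots,x_d$ span the affine functions, $r=\frac12\sum_{k,\ell}\partial_k\partial_\ell m(\bb{s})\,r_{k\ell}$ satisfies $\int Kr\bb{z}\,\rd\bb{u}=\bb{0}$. One can also write
\[
r_{k\ell}(\bb{x})=(x_k-\mu_k)(x_\ell-\mu_\ell)-\frac{\mu_\ell(\delta-\mu_k)}{a+1},\qquad
\mu_j=\frac{\alpha_j+\delta}{a+2}=s_j+\frac{1+\delta-(d+3)s_j}{a+2}.
\]
It follows that $|r|\le C\rho^2\|\bb{z}\|^2$ and $-r_{k\ell}(\bb{s})=bs_\ell(\delta-s_k)+\OO(b^2)$. Along a $[d]$-sequence, $\mu_j=s_j+(1+\delta)b+\OO(b^2)$, so that $-r_{k\ell}(\bb{s})=\delta b(s_k+2b)-(1+\delta)^2b^2+\OO(b^3)$. Therefore
\begin{equation}\label{eq:r}
-r(\bb{s})=bh_\emptyset(\bb{s})+\OO(b^2),\quad\text{and}\quad-r(\bb{s})=b^2h_{[d]}(\bb{s})+\OO(b^3)\text{ along a $[d]$-sequence}.
\end{equation}

By Taylor's theorem, $m=L+r+R$ with $L$ affine and
\[
|R(\bb{x})|\le\|\bb{x}-\bb{s}\|^2\,\omega(\|\bb{x}-\bb{s}\|)\le C\rho^2\omega(\rho)\|\bb{z}\|^3.
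\]
By \eqref{eq:w}, $\sum_iw_iL(\bb{X}_i)=L(\bb{s})=m(\bb{s})-r(\bb{s})$. The bias given the design is thus exactly
\[
B=-r(\bb{s})+\bb{e}_1^\top M^{-1}T,\qquad T=S\{(r+R)\bb{z}\}.
\]
Orthogonality and the Lipschitz property of $f$ yield
\[
\bar T:=\EE T=\int K\,[\,r\{f-f(\bb{s})\}+Rf\,]\,\bb{z}\,\rd\bb{u}=\OO\{\rho^3+\rho^2\omega(\rho)\}.
\]
Furthermore, by \eqref{eq:S} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diff}
M^{-1}T-\bar M^{-1}\bar T=M^{-1}\{(T-\bar T)-(M-\bar M)\bar M^{-1}\bar T\}=\OO(\rho^2N^{-1/2})\quad\text{in }L^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:uniform}
\EE B=-r(\bb{s})+\OO\{\rho^3+\rho^2\omega(\rho)+\rho^2N^{-1/2}\},\qquad\Var(B)=\OO(\rho^4/N).
\end{equation}
As $\rho^2N^{-1/2}\le\rho^3+\rho/N$, expansion \eqref{eq:bias} follows from \eqref{eq:N} and \eqref{eq:r}.

\paragraph{Variance.}
The variance given the design, $V=\sum_iw_i^2\sigma^2(\bb{X}_i)$, satisfies
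\begin{equation}\label{eq:V}
NV=\bb{e}_1^\top M^{-1}S(K\sigma^2\bb{z}\bb{z}^\top)M^{-1}\bb{e}_1.
\end{equation}
Let $\bar{\bb{s}}=\lim\bb{s}$ and fix $\bb{u}$. For $k\in\JJ$, one has $x_k/b\to G_k:=\lambda_k+(\lambda_k+1)^{1/2}u_k$. If some $G_k$ is negative, then $K$ is eventually zero. If all are positive, \eqref{eq:K} gives
\[
\frac{D_k}{b}\to
\begin{cases}
G_k-\lambda_k-\lambda_k\ln(G_k/\lambda_k)&\text{if }k\in\JJ,\\
u_k^2/2&\text{if }k\in[d]\setminus\JJ,\\
\big(\sum_{j\in[d]\setminus\JJ}\bar s_j^{1/2}u_j\big)^2/(2\bar s_0)&\text{if }k=0.
\end{cases}
\]
So $K$ converges almost everywhere to a positive multiple of a probability density $\varphi(\bb{u})$. Under $\varphi$, the $G_k$ are independent gamma variables with shape $\lambda_k+1$ and rate $1$, and the remaining $u_k$ form an independent centered normal vector. Its precision matrix is $I+\bb{q}\bb{q}^\top/\bar s_0$ with $q_j=\bar s_j^{1/2}$, and has determinant $1+\|\bb{q}\|^2/\bar s_0=1/\bar s_0$. By \eqref{eq:upper}, \eqref{eq:S} and dominated convergence,
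\begin{equation}\label{eq:limit}
NV\to\frac{\sigma^2(\bar{\bb{s}})}{f(\bar{\bb{s}})}\int\varphi^2P^2\,\rd\bb{u}\quad\text{in probability},\qquad P=\bb{e}_1^\top\Big(\int\varphi\,\bb{z}\bb{z}^\top\rd\bb{u}\Big)^{-1}\bb{z}.
\end{equation}
The three random factors in \eqref{eq:V} are bounded in $L^4$, so $NV$ is bounded in $L^{4/3}$ and $N\EE V$ has the same limit. By \eqref{eq:uniform}, so does $N\Var\{\hat m(\bb{s})\}=N\EE V+N\Var(B)$.

Now $P$ is the only affine function with $\int\varphi P\bb{z}\,\rd\bb{u}=\bb{e}_1$. Because $G_k$ has mean and variance $\lambda_k+1$, this function is
\[
P=1-\sum_{k\in\JJ}\frac{G_k-\lambda_k-1}{\lambda_k+1}.
\]
Under the density proportional to $\varphi^2$, the $G_k$ are independent gamma variables with shape $2\lambda_k+1$ and rate $2$. They have mean $\lambda_k+1/2$ and variance $(2\lambda_k+1)/4$, so $P$ has second moment $\Theta_{\JJ}$. Hence
\[
\int\varphi^2P^2\,\rd\bb{u}=\Theta_{\JJ}\int\varphi^2\,\rd\bb{u}
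=\frac{\Theta_{\JJ}}{\{(4\pi)^{d-|\JJ|}\bar s_0\}^{1/2}}\prod_{k\in\JJ}\frac{(\lambda_k+1)^{1/2}\,\Gamma(2\lambda_k+1)}{2^{2\lambda_k+1}\Gamma^2(\lambda_k+1)},
\]
and \eqref{eq:var} follows from \eqref{eq:N}.

Finally, the bound $M^{-1}=\OO_{\PP}(1)$ suffices for \eqref{eq:diff} and \eqref{eq:limit} to hold in probability. This gives the conditional statements without Lemma~\ref{lem:1}. \qed

\subsection{Proof of Proposition~\ref{prop:2}}\label{sec:4.2}

Since $\min(N,nb)\ge nb^d\to\infty$, estimates \eqref{eq:r} and \eqref{eq:uniform} show that the bias is $bh_\emptyset(\bb{s})+\oo(b)$ uniformly on $\mathrm{Int}(\Sd)$. Likewise, \eqref{eq:uniform} and \eqref{eq:V} give
\[
nb^{d/2}\,\Var\{\hat m(\bb{s})\}\le Cnb^{d/2}/N\le C\psi_\emptyset(\bb{s}).
\]
The function $\psi_\emptyset$ is integrable, so dominated convergence allows \eqref{eq:var} to be integrated with $\JJ=\emptyset$. On a compact subset of the interior, $N$ is uniformly of order $nb^{d/2}$, and the same argument applies. \qed

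\section{Counterexamples}\label{sec:5}

The three items of Remark~\ref{rem:1} are taken in turn. For the first two, let $\sigma^2\equiv1$ and $b=1/\ln n$, so that all bandwidth conditions hold and $1/N$ is smaller than any power of $b$.

For (i), note that $\Theta_{\JJ}>1$ whenever $\JJ\ne\emptyset$, so \eqref{eq:var} contradicts the formula without this factor. Also, if $d=1$, $m(x)=x^2$ and $s=\lambda b$, the bias is $(\lambda-2)b^2+\OO(b^3)$, whereas the original leading term is $(\lambda+2)b^2$. The discrepancy arises in Eq.~(6) of \citet{GO24}, where the off-diagonal blocks of the inverse moment matrix are treated as negligible. In a direction $k\in\JJ$, they are of order $1/b$, as the slope of $P$ shows.

For (ii), fix an interior point $\bb{s}$ and take the $C^2$ function $m(\bb{x})=\|\bb{x}-\bb{s}\|^{5/2}$. Then $h_\emptyset(\bb{s})=0$, $r=0$, $R=m$ and $P=1$. By \eqref{eq:diff} and dominated convergence,
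\[
b^{-5/4}\,\EE B\to\int\Big(\sum_{k=1}^ds_ku_k^2\Big)^{5/4}\varphi\,\rd\bb{u}>0,
\]
so the bias is not $\OO(b^{3/2})$.

For (iii), the next result shows that no exponent in the bandwidth conditions can be lowered.

\begin{proposition}\label{prop:3}
Assume (A1)--(A2), $\sigma^2\equiv1$ and $b=n^{-\beta}$. If $\beta\max(1,\nu)>1$, then along any $\JJ$-sequence, $\EE V\in(0,\infty]$ eventually exceeds every power of $n$. If $\beta d>1$, the same is true of the MISE.
\end{proposition}

\begin{proof}
Let $t=n^\eta$ with $0<\eta<\beta$, and put $\epsilon=e^{-t/4}$. Write $\bb{U}_i=\bb{u}(\bb{X}_i)$, and let $Z$ be the matrix with columns $\bb{z}(\bb{X}_1),\dots,\bb{z}(\bb{X}_{d+1})$. Fix small closed balls around $d$ linearly independent points of $(1,2)^d$. Let $F$ be the event that $\bb{U}_1,\dots,\bb{U}_d$ lie in these respective balls, and
\[
\bb{U}_{d+1}\in[1,2]^d,\qquad\epsilon\le|\det Z|\le2\epsilon,\qquad K(\bb{X}_i)\le e^{-t}\ \text{ for all }i>d+1.
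\]
As a function of $\bb{U}_{d+1}$, $\det Z$ is affine with bounded gradient. It vanishes at $\bb{U}_1$ and has modulus $|\det(\bb{U}_1,\dots,\bb{U}_d)|\ge c$ at the origin. The conditions on the first $d+1$ points thus have probability at least $c(N/n)^{d+1}\epsilon\ge cb^{d(d+1)}\epsilon$. By \eqref{eq:K}, $K(\bb{x})>e^{-t}$ forces $|x_k-s_k|\le2\tau_k(t)$ for all $k\in[d]$, which has probability at most $C(bt)^\nu\to0$. Hence
\[
\PP(F)\ge cb^{d(d+1)}\epsilon\exp\{-Cn(bt)^\nu\}.
\]

On $F$, Cramer's rule gives $c/\epsilon\le\|Z^{-1}\bb{e}_1\|\le\|Z^{-1}\|\le C/\epsilon$. Moreover, $NM$ dominates $cZZ^\top$ by \eqref{eq:lower}, and $\|\bb{z}\|\le C/b$ on $\Sd$. Thus
\[
\sum_{i>d+1}\|w_i\bb{z}(\bb{X}_i)\|\le Cne^{-t}\epsilon^{-2}b^{-2}=\oo(\epsilon).
\]
The last identity in \eqref{eq:w} now yields $(w_1,\dots,w_{d+1})^\top=Z^{-1}\bb{e}_1+\oo(1)$. So $V\ge c/\epsilon^2$ on $F$, and
\[
\EE V\ge cb^{d(d+1)}\exp\{t/4-Cn(bt)^\nu\}.
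\]
Choose $\eta=\beta-1/\nu$ if $\nu\ge1$, and $\eta\in(1,\beta)$ if $\nu=1/2$. In both cases $n(bt)^\nu=\oo(t)$, which proves the first claim. With $\nu=d$, the bound is uniform in $\bb{s}\in(0,b)^d$, and integration over this cube proves the second.
\end{proof}

Assumption (A3) allows every $\beta\in(0,2/d)$. It is therefore insufficient for the unconditional variance when $\JJ\ne\emptyset$ or $d=1$, and for the MISE in every dimension.

\section{Conclusion and outlook}\label{sec:6}

One orthogonal polynomial and one kernel limit give the bias and variance of the LL smoother with Dirichlet kernel, both inside the simplex and near its boundary. The usual bandwidth order $n^{-2/(d+4)}$ is covered at interior points in all dimensions. For the MISE over the whole simplex, it is covered when $d\le3$, while Proposition~\ref{prop:3} shows that the expansion fails when $d\ge5$.

Bandwidths at the thresholds are not settled here; they include $b\asymp n^{-1/4}$ for the MISE when $d=4$. It would also be useful to know whether a ridge modification, such as that of \citet{SG96}, restores the MISE expansion under (A3) alone.

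\section*{Appendix: Technical result}

The lemma below uses the notation of Section~\ref{sec:4.1} and relies only on \eqref{eq:lower}, \eqref{eq:S} and the bound $\bar M^{-1}=\OO(1)$.

\begin{lemma}\label{lem:1}
There is a constant $C_0$ such that $\EE\|M^{-1}\|^4\le C_0$ whenever $s_0\ge1/(d+2)$ and $\min(N,nb,1/b)\ge C_0$.
\end{lemma}

\begin{proof}
Let $v=\min(N/n,b)$. For a unit vector $\bb{\theta}\in\R^{d+1}$, put $g=K\cdot(\bb{\theta}^\top\bb{z})^2$. The first step is to find constants $c$ and $C_1\ge3$, free of $\bb{\theta}$, such that
\begin{equation}\label{eq:small}
\PP\{g(\bb{X}_1)\le e^{-C_1t}\}\le e^{-cvt}\qquad\text{for all }t\ge1.
\end{equation}
If the coefficient vector of an affine function has norm at least $1$, the subset of $[-2,2]^d$ on which its modulus is at most $\eta$ has volume $\OO(\eta)$. Indeed, if $\eta\le1/2$ and this set is not empty, the gradient has norm at least $c$. This fact applies to $\bb{\theta}^\top\bb{z}$ in the variables $(x_k-s_k)/\tau_k(t)$, and also in the variables $x_k-s_k$, because $\tau_k\le\min\{\tau_k(t),1\}$.

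Let $t\le c_0/b$. Then $|\bb{\theta}^\top\bb{z}|\ge c$ on half of $Q_t$, and there $g>e^{-C_1t}$ by \eqref{eq:lower}, for a suitable $C_1$. The volume of $Q_t$ is at least $vt$: use $\tau_k(t)\ge t^{1/2}\tau_k$ if $d\ge2$, and $\tau_1(t)\ge bt$ if $d=1$. This gives \eqref{eq:small} in that range. Next, $K(\bb{x})\ge(\min_{0\le k\le d}x_k)^{1/b}$ on $\Sd$, so the probability in \eqref{eq:small} is at most
\[
\PP\Big(\min_{0\le k\le d}X_{1,k}\le e^{-bt}\Big)+\PP\{|\bb{\theta}^\top\bb{z}(\bb{X}_1)|\le e^{-t}\}\le Ce^{-bt}.
\]
This gives \eqref{eq:small} for $t\ge C_2/b$, with $C_2$ large enough. The range $c_0/b\le t\le C_2/b$ follows from the case $t=c_0/b$ by monotonicity, after decreasing $c$.

It now suffices to show that $\PP\{\lambda_{\min}(M)<\epsilon\}=\OO(\epsilon^5)$ for all $\epsilon$ below a small constant. If $\epsilon\ge N^{-2}$, note that the event forces $\|M-\bar M\|\ge c$. By \eqref{eq:S} with $p=20$, its probability is $\OO(N^{-10})=\OO(\epsilon^5)$.

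If $\epsilon<N^{-2}$, discard the event $\|M\|>1/\epsilon$, which has probability $\OO(\epsilon^5)$ by \eqref{eq:S}. Take an $\epsilon$-net of the unit sphere with $\OO(\epsilon^{-d})$ points. When $\lambda_{\min}(M)<\epsilon$ and $\|M\|\le1/\epsilon$, some $\bb{\theta}$ in the net satisfies $\|M^{1/2}\bb{\theta}\|\le2\epsilon^{1/2}$, whence
\[
\max_{i}g(\bb{X}_i)\le N\bb{\theta}^\top M\bb{\theta}\le4N\epsilon\le4\epsilon^{1/2}.
\]
For large $C_0$, one has $4\epsilon^{1/2}\le e^{-C_1}$. By \eqref{eq:small} and independence, the last display then has probability at most $(4\epsilon^{1/2})^{cnv/C_1}$ for each $\bb{\theta}$. Since $nv\ge C_0$, this is $\OO(\epsilon^{d+5})$ if $C_0$ is large enough. A union bound over the net completes the argument.
\end{proof}

\end{document}
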